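# Near-Optimal Difference Weights for Recovering Oval Phantoms from Fewer Measurements than Their Gradient Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a polylogarithmic factor, how many Gaussian measurements optimally weighted $\ell_1$ analysis needs in a highly redundant and coherent setting. The analysis operator consists of all differences between two pixels of an $N\times N$ image. The image is a combination of a fixed number of smooth, uniformly curved convex regions, whose contours are either separated or cross transversally in pairs. Each contour is known in advance to within $b$ pixels, where $8\le b\le 2N$. We construct explicit weights for which $O(N^{5/7}b^{1/7}\log^6N)$ measurements recover all such images exactly, and robustly to noise. We also prove that every choice of weights needs order $N^{5/7}b^{1/7}$ measurements for some such image. For large $N$, this is polynomially fewer than the order $N$ nonzero entries of the gradient, even without prior information. Weighted anisotropic total variation, in contrast, needs order $N$ measurements in the worst case.

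**Index Terms:** $\ell_1$ analysis, prior information, optimal weights, statistical dimension, total variation.

## I. Introduction

Compressed sensing [1], [2] asks how few measurements

$$\mathbf y=\mathbf A\mathbf x+\boldsymbol\epsilon\in\mathbb R^m,\qquad \|\boldsymbol\epsilon\|_2\le\eta, \tag{1}$$

determine a structured vector $\mathbf x\in\mathbb R^n$. Suppose that $\boldsymbol\Omega\mathbf x$ is sparse for an analysis operator $\boldsymbol\Omega$, and that its support is partly known. The usual decoder is then

$$\mathsf P^{\mathbf w}_\eta:\quad \min_{\mathbf z}\ f_{\mathbf w}(\mathbf z):=\sum_i w_i|(\boldsymbol\Omega\mathbf z)_i|\quad\text{s.t.}\quad\|\mathbf y-\mathbf A\mathbf z\|_2\le\eta, \tag{2}$$

with weights $w_i\ge0$ that encode the prior information.

Daei, Haddadi and Amini [3] sought the weights that minimize the number of Gaussian measurements. That number is governed by the statistical dimension $\delta$ of a descent cone $\mathcal D$. They used the condition number bound (see also [4])

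$$\delta(\mathcal D(f_{\mathbf w},\mathbf x))\le\kappa^2(\boldsymbol\Omega)\,\delta(\mathcal D(\|\cdot\|_{1,\mathbf w},\boldsymbol\Omega\mathbf x)) \tag{3}$$

and minimized its right-hand side, which leads to the weights of Flinth [5]. They demonstrated a large gain on the Shepp–Logan phantom. They also observed that (3) can be loose for redundant and coherent operators, so that their weights need not be optimal there.

This leaves two questions. How few measurements do the best weights need, and how much is the prior information worth? If $\boldsymbol\Omega\mathbf x$ has $s$ nonzero entries, the right-hand side of (3) is at least $s-1$ for all weights. So (3) cannot certify recovery much below the sparsity, and it can credit prior information with only a logarithmic gain.

We answer both questions for $N\times N$ images of Shepp–Logan type and the operator of all pixel differences. The images are built from a fixed number of smooth, uniformly curved convex regions, with no tangencies or triple points. If the contours are known to within $b$ pixels, the best weights need

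$$N^{5/7}b^{1/7}$$

measurements in the worst case, up to a factor $\log^6N$. The gradient of such an image has order $N$ nonzero entries. Thus good weights beat the sparsity by a power of $N$. Prior information is worth a further power: it lowers the exponent from $6/7$ to as little as $5/7$. The lower bound covers all weights on this operator, however they depend on position, direction or the prior information.

For two-dimensional total variation (TV), Needell and Ward [6] and Cai and Xu [7] proved recovery from $s\,\mathrm{polylog}(N)$ measurements, where $s$ is the gradient sparsity. The closest result below this level is due to Chatterjee and Goswami [8]. They obtained order $\sqrt N$, up to logarithms, for images made of a few axis-parallel rectangles; see also [9]. Their simulations showed no such gain for a diagonal edge, and they left other shapes open. Genzel, Kutyniok and März [10] gave bounds for general operators and showed that sparsity alone is a poor predictor. Weights for TV and for general operators are obtained by minimizing upper bounds in [11], [12]. Ongie and Jacob [13] use edge-adapted weights with Fourier samples. I know of no earlier guarantee of exact recovery of curved digital edges by $\ell_1$ analysis from $o(N)$ Gaussian measurements.

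Several ingredients come from elsewhere. Long-range differences appear in the cut metrics of Boykov and Kolmogorov [14]. Stencils built from reduced lattice bases are due to Mirebeau [15]. Our windows have the parabolic scaling of curvelets [16]. Haar coefficients are controlled by TV as in [6], [7], and sign patterns are interpolated as in [17].

Section II recalls the convex geometry that we need. Section III gives the weights and the main results, and Section IV discusses their scope. The proofs are in the Appendix.

Images and matrices are written in boldface. Pixels and other points of the plane are in plain type, with Euclidean length $|\cdot|$. We write $\mathbf e_a$ for the image of the single pixel $a$, $\mathbf g$ for a standard Gaussian vector, and $(t)_+=\max\{t,0\}$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on the parameters $K,\Lambda$ of Section III. The same is true of constants named $c$ or $C$, and of the phrase "$N$ large".

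## II. Convex Geometry

### A. Descent cones and statistical dimension

The function $f=f_{\mathbf w}$ is convex and piecewise linear. Its descent cone at $\mathbf x$ is therefore

$$\mathcal D(f,\mathbf x)=\{\mathbf h: f'(\mathbf x;\mathbf h)\le0\},$$

where $f'(\mathbf x;\mathbf h)=\max_{\mathbf p\in\partial f(\mathbf x)}\langle\mathbf p,\mathbf h\rangle$ is the directional derivative.

**Definition 1** ([18]). The statistical dimension of a closed convex cone $\mathcal C$ is

$$\delta(\mathcal C)=\mathbb E\Big(\sup_{\mathbf h\in\mathcal C,\ \|\mathbf h\|_2\le1}\langle\mathbf g,\mathbf h\rangle\Big)^2 .$$

### B. Success and failure

Let $\mathbf A\in\mathbb R^{m\times n}$ have independent standard normal entries. We use two known facts.

* **(F1)** [19, Prop. 3.3]. For $t>0$, with probability at least $1-e^{-t^2/2}$, every $\mathbf h\in\mathcal C$ satisfies $\|\mathbf A\mathbf h\|_2\ge(\sqrt{m-1}-\sqrt{\delta(\mathcal C)}-t)\|\mathbf h\|_2$.
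* **(F2)** [18, Thm. 7.1]. If $m\le\delta(\mathcal C)/2$, then $\mathrm{null}(\mathbf A)\cap\mathcal C=\{\mathbf 0\}$ has probability at most $4e^{-c\,\delta(\mathcal C)}$, for an absolute constant $c>0$.

## III. Main Results

### A. The operator, the images and the prior information

Let $N$ be a power of two, $\mathcal G=\{1,\dots,N\}^2$ and $n=N^2$. The operator $\boldsymbol\Omega$ has one row $\mathbf e_a-\mathbf e_{a'}$ for each unordered pair of distinct pixels, and one row of ones. Thus

$$f_{\mathbf w}(\mathbf z)=w_0\Big|\sum_a z_a\Big|+\sum_{\{a,a'\}}w_{aa'}|z_a-z_{a'}|. \tag{4}$$

Since $\boldsymbol\Omega^T\boldsymbol\Omega=n\mathbf I$, this is a tight frame and $\kappa(\boldsymbol\Omega)=1$. Anisotropic TV, written $\mathrm{TV}(\mathbf z)$, has weight one on nearest neighbours and zero elsewhere.

**Definition 2.** Compact convex sets $E_1,\dots,E_K$ with contours $\Gamma_j=\partial E_j$ form a *$\Lambda$-regular family of ovals* if the following hold.

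1. Each $E_j$ lies in $[N/\Lambda,N-N/\Lambda]^2$, and $\Gamma_j$ is a $C^2$ curve with curvature in $[1/(\Lambda N),\Lambda/N]$.
2. At any two points of different contours that are within distance $N/\Lambda$, the tangent lines make an angle of at least $1/\Lambda$.
3. No disc of radius $N/\Lambda$ meets three contours.

For example, take finitely many ellipses in the open unit square, with no tangencies and no triple points, and dilate them by $N$. They form a $\Lambda$-regular family with $\Lambda$ independent of $N$.

Fix $K\ge1$ and $\Lambda\ge2$. The prior information consists of a $(\Lambda/2)$-regular reference family $E_1^0,\dots,E_K^0$ and an accuracy $b\in[8,2N]$. The image class $\mathcal X$ consists of all

$$x_a=u_0+\sum_{j=1}^K u_j\mathbf 1\{a\in E_j\},\qquad a\in\mathcal G,$$

where the $u_j$ are arbitrary real numbers, the family $(E_j)$ is $\Lambda$-regular, and each $E_j$ is within Hausdorff distance $b$ of $E_j^0$. For $b=2N$ the last condition is empty, so there is no prior information. Put

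$$M=N^{5/7}b^{1/7}.$$

### B. The weights

Let $R$ be the power of two with $R\le(N^2/b)^{1/7}<2R$, so that $N/R\asymp M$. Let $\theta=\min\{1,\sqrt{b/N}\}$. We use indices $\alpha=(j,\rho,k)$ with

$$1\le j\le K,\qquad\rho\in\{1,\tfrac12,\tfrac14,\dots,R^{-2}\},\qquad1\le k\le1/\rho .$$

For a given $\alpha$, let $\nu_k$ be the unit vector at angle $\varphi_k=2\pi\rho k$, and let $\tau_k$ be its rotation by $\pi/2$. For $0<\sigma\le1$ define a norm on the plane by

$$\|h\|_{[\sigma]}^2=\sigma\langle h,\tau_k\rangle^2+\sigma^{-1}\langle h,\nu_k\rangle^2 .$$

Let $v_1^\alpha,v_2^\alpha$ be a Lagrange–Gauss reduced basis of $\mathbb Z^2$ for $\|\cdot\|_{[\rho]}$, with lengths $\lambda_1\le\lambda$. In this norm the two vectors make an angle between $\pi/3$ and $2\pi/3$, and

$$1\le\lambda_1\lambda\le2/\sqrt3. \tag{5}$$

Set

$$S=R\sqrt\rho,\qquad\Theta=\max\{\theta,\rho\},\qquad H=\Theta^{3/2}N .$$

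Call $\alpha$ *active* if $\lambda\le S$. Let $y_\alpha$ be the point of $\partial E_j^0$ with outer normal $\nu_k$, and define the window

$$\chi_\alpha(y)=\min\Big\{1,\Big(2-\frac{\|y-y_\alpha\|_{[\Theta]}}{C_0H}\Big)_+\Big\}.$$

Here $C_0\ge2$ is the constant of Lemma 3. The window has length of order $\Theta N$ along the reference contour and width of order $\Theta^2N$ across it. The weights $\mathbf w^*$ are defined by

$$f_{\mathbf w^*}(\mathbf z)=\mathrm{TV}(\mathbf z)+\sum_{\alpha\text{ active}}\ \sum_{v\in\{v_1^\alpha,v_2^\alpha\}}\ \sum_{a:\ a,\,a+v\in\mathcal G}\chi_\alpha(a)\,|z_{a+v}-z_a|. \tag{6}$$

Only pairs at distance at most $R$ receive weight. If $b\ge N$, every window equals one on $\mathcal G$. The weights are then translation invariant and do not involve the reference family.

### C. Matching bounds

In the three statements below, $N$ is large and the prior information is as in Section III-A.

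**Proposition 1.** Every $\mathbf x\in\mathcal X$ satisfies

$$\delta(\mathcal D(f_{\mathbf w^*},\mathbf x))\le CM\log^6N .$$

*Proof.* See Appendix A.

**Proposition 2.** For all nonnegative weights $\mathbf w$ in (4),

$$\max_{\mathbf x\in\mathcal X}\delta(\mathcal D(f_{\mathbf w},\mathbf x))\ge cM .$$

If $\ell\ge1$ and $w_{aa'}=0$ whenever $|a-a'|>\ell$, the maximum is also at least $cN/\ell$.

*Proof.* See Appendix B.

**Theorem 1.** Let $\mathbf A\in\mathbb R^{m\times n}$ have independent standard normal entries.

(a) Suppose $m\ge CM\log^6N$. With probability at least $1-e^{-m/64}$, the following holds for all $\mathbf x\in\mathcal X$ and all $\mathbf y$ as in (1). Every solution $\widehat{\mathbf x}$ of $\mathsf P_\eta^{\mathbf w^*}$ satisfies

$$\|\widehat{\mathbf x}-\mathbf x\|_2\le4\eta/\sqrt m .$$

In particular, $\mathsf P_0^{\mathbf w^*}$ recovers all of $\mathcal X$ exactly.

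(b) Suppose $m\le cM$. For all nonnegative weights $\mathbf w$ there is an image $\mathbf x\in\mathcal X$ that is the unique solution of $\mathsf P_0^{\mathbf w}$ with probability at most $4e^{-cM}$. If $\mathbf w$ involves only pairs at distance at most $\ell$, the same holds with $N/\ell$ in place of $M$.

*Proof.* See Appendix C.

## IV. Discussion

The exponents come from balancing two costs. Differences of length up to $R$ can run almost parallel to a contour. They tie together the pixels on each side of it, apart from those within about $1/R$ of the contour. This leaves about $N/R$ free values. The same differences also penalize bending of the contour. A curvature of order $1/N$, unknown within a band of width $b$, forces a subgradient of squared norm about $bR^6/N$. The two costs agree when $R^7=N^2/b$.

For worst-case recovery in $\mathcal X$, the results give the following counts, with logarithms omitted.

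| Weights | No prior information | Contours known to $O(1)$ pixels |
|---|---|---|
| Best weights on nearest neighbours | at least $N$ | at least $N$ |
| Best weights on all pairs | $N^{6/7}$ | $N^{5/7}$ |

Long differences are therefore indispensable. The value of $b$ need not be known precisely, since overestimating it by a factor $t$ multiplies the bound by only $t^{1/7}$.

The lower bound on the curvature cannot simply be dropped. A contour with curvature $O(1/N)$ in absolute value can oscillate about a row of the grid and include any subset of $cN$ of its pixels. For each such pixel $a$ outside the region, $f_{\mathbf w}'(\mathbf x;\mathbf e_a)+f_{\mathbf w}'(\mathbf x+\mathbf e_a;-\mathbf e_a)=0$. Averaging over the subsets and applying Lemma 6 gives $\delta\gtrsim N$ for one of them, whatever the weights.

Optimality here is among weights for the operator (4), and in the worst case over $\mathcal X$. No lower bound is claimed for other operators or for nonconvex decoders. The results concern growth rates. The power of the logarithm has not been optimized, and no claim is made about performance at practical image sizes.

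## Appendix

### A. Proof of Proposition 1

Fix $\mathbf x\in\mathcal X$ and write $f=f_{\mathbf w^*}$. Let $\Gamma=\bigcup_j\Gamma_j$, and let $d(y)$ be the distance from $y$ to $\Gamma$. We cover the grid by few cells on which $\mathbf x$ is constant. We then build a small subgradient that makes no use of the differences inside those cells.

#### 1) Preliminaries

We use three properties of the ovals.

* **(O1)** At each boundary point, $E_j$ contains a tangent disc of radius $N/\Lambda$ (Blaschke's rolling theorem). Chord length is a concave function of the offset of a line. Hence a line that meets $E_j$, at distance $t$ from the nearer parallel supporting line, cuts a chord of length $\gtrsim\sqrt{Nt}$.
* **(O2)** Let $y(\varphi)$ be the point of a contour whose outer normal has angle $\varphi$. Then $|y(\varphi)-y(\varphi')|\asymp N|\varphi-\varphi'|$ for $|\varphi-\varphi'|\le\pi$.
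* **(O3)** Cut each contour into $O(1)$ *pieces* of length at most $N/(8\Lambda^2)$. The tangent turns by at most $1/(8\Lambda)$ on a piece. Suppose that pieces $P,P'$ of different contours come within $N/\Lambda$ of each other. Then every chord of $P$ makes an angle of at least $1/(2\Lambda)$ with every chord of $P'$. Therefore

$$|(y_1'-y_1)-(y_2'-y_2)|\gtrsim|y_1-y_2|\qquad(y_1,y_2\in P,\ \ y_1',y_2'\in P'). \tag{7}$$

The norms satisfy

$$\sqrt\sigma|h|\le\|h\|_{[\sigma]}\le|h|/\sqrt\sigma,\qquad\|h\|_{[\Theta]}\le\sqrt{\Theta/\rho}\,\|h\|_{[\rho]},\qquad|\det(h,h')|\le\|h\|_{[\sigma]}\|h'\|_{[\sigma]} .$$

A $[\sigma]$-ball of radius $t$ has area $\pi t^2$. It therefore contains $O(t^2)$ lattice points if $\mathbb Z^2$ has a basis of $[\sigma]$-length at most $t$.

Since $R^3\le N^{6/7}$, we have $\rho N\ge R$ and $R\sqrt\Theta\le H$. Put $\lambda'=\lambda\sqrt{\Theta/\rho}$. For active $\alpha$ and $v\in\{v_1^\alpha,v_2^\alpha\}$,

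$$\|v\|_{[\Theta]}\le\lambda',\qquad|v|\le\lambda'/\sqrt\Theta,\qquad1\le\lambda'\le H. \tag{8}$$

A *cell* is a set $Q=\{a+iv+i'v':0\le i,i'<r\}\subseteq\mathcal G$, where $v,v'$ are independent lattice vectors and $r\ge1$ is a power of two. Let $\mathrm{TV}_Q(\mathbf h)$ be the sum of the absolute differences of $\mathbf h$ over the edges of this $r\times r$ grid.

**Lemma 1.** Let a family $\mathcal Q$ of cells cover $\mathcal G$. Suppose that some vector $\mathbf p$ satisfies

$$f'(\mathbf x;\mathbf h)\ge\langle\mathbf p,\mathbf h\rangle+\sum_{Q\in\mathcal Q}\mathrm{TV}_Q(\mathbf h)\quad\text{for all }\mathbf h. \tag{9}$$

Then $\delta(\mathcal D(f,\mathbf x))\lesssim|\mathcal Q|+\|\mathbf p\|_2^2\log^3N$.

*Proof.* Partition $\mathcal G$ into sets $A_Q\subseteq Q$, and discard the cells with $A_Q$ empty. On each cell use the orthonormal Haar basis.

Let $\psi$ be a nonconstant Haar function on a subsquare of side $t$. Then $\langle\psi,\mathbf h\rangle$ is $1/t$ times a signed sum of differences between points $t/2$ steps apart along a grid line. Each edge lies between at most $t/2$ of these pairs. So $|\langle\psi,\mathbf h\rangle|$ is at most half the variation of $\mathbf h$ on the subsquare. Summing over subsquares gives

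$$\sum_\psi|\langle\psi,\mathbf h\rangle|\lesssim\mathrm{TV}_Q(\mathbf h)\log N .$$

Expanding $\mathbf h$ on each cell, we obtain

$$\langle\mathbf g,\mathbf h\rangle\le\langle\mathbf u,\mathbf h\rangle+CY\log N\sum_Q\mathrm{TV}_Q(\mathbf h),$$

where

$$\mathbf u=\sum_Q\langle\mathbf g,\mathbf 1_{A_Q}\rangle\frac{\mathbf 1_Q}{|Q|},\qquad Y=\max_{Q,\psi}|\langle\mathbf g,\psi\mathbf 1_{A_Q}\rangle| .$$

By independence, $\mathbb E\|\mathbf u\|_2^2=\sum_Q|A_Q|/|Q|\le|\mathcal Q|$. The variable $Y$ is a maximum over at most $N^4$ centered Gaussians of variance at most one, so $\mathbb EY^2\lesssim\log N$. Finally, (9) gives $\sum_Q\mathrm{TV}_Q(\mathbf h)\le\|\mathbf p\|_2$ for every descent direction with $\|\mathbf h\|_2\le1$. ∎

**Lemma 2.** For fixed $j$ and $\rho$, we have $\sum_k\lambda^2\lesssim\rho^{-1}\log N$.

*Proof.* By (5), $\lambda^2\lesssim\lambda_1^{-2}$ and $|v_1^\alpha|\le2/\sqrt\rho$. If $v$ makes the angle $\psi_k$ with $\tau_k$, then

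$$\|v\|_{[\rho]}^2\ge|v|^2\,\frac{\rho^2+\sin^2\psi_k}{2\rho}.$$

The angles $\psi_k$ have spacing $2\pi\rho$, so $\sum_k\|v\|_{[\rho]}^{-2}\lesssim\rho^{-1}|v|^{-2}$. Sum this over the lattice vectors with $0<|v|\le2/\sqrt\rho$. ∎

For $\alpha=(j,\rho,k)$, let $\Gamma_\alpha=\{y(\varphi):|\varphi-\varphi_k|\le\pi\rho\}\subseteq\Gamma_j$. This arc has length $O(\rho N)$, and its unit tangents have $[\rho]$-norm $O(\sqrt\rho)$. Hence

$$\Gamma_\alpha\text{ has }[\rho]\text{-length }O(\rho^{3/2}N). \tag{10}$$

In particular, it is covered by $O(\rho N/R)$ $[\rho]$-balls of radius $S$.

**Lemma 3.** If $C_0$ is large enough, then $\chi_\alpha=1$ at every point within $[\rho]$-distance $5S$ of $\Gamma_\alpha$.

*Proof.* Let $F(\varphi)$ be the support function of $E_j$ minus that of $E_j^0$. Then $|F|\le b$. Also $|F''|\lesssim N$, because a support function plus its second derivative is the radius of curvature. Landau's inequality $\|F'\|_\infty\le2\sqrt{\|F\|_\infty\|F''\|_\infty}$ gives $|F'|\lesssim\sqrt{bN}$.

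Now $y(\varphi_k)-y_\alpha=F(\varphi_k)\nu_k+F'(\varphi_k)\tau_k$ and $b\le2\Theta^2N$. So this vector has $[\Theta]$-norm $O(H)$. By (10), the $[\Theta]$-length of $\Gamma_\alpha$ is $O(H)$. A vector of $[\rho]$-norm at most $5S$ has $[\Theta]$-norm at most $5R\sqrt\Theta\le5H$. ∎

#### 2) The cells

We cover three kinds of pixels.

*Far pixels.* Take the maximal dyadic squares of $\mathcal G$ that have side at least $R$ and satisfy $d\ge2R$ throughout. They cover all pixels with $d\ge4R$. The parent of such a square of side $t$ comes within $2t$ of $\Gamma$, so there are $O(N/t)$ squares of side $t$. The total is $O(N/R)$.

*Pixels near two contours.* Each pixel within $10R$ of two different contours is made a singleton cell. By (7), those near a given pair of pieces lie in a set of diameter $O(R)$. So there are $O(R^2)=O(N/R)$ of them.

*Remaining pixels.* Such a pixel $a$ has $d(a)<4R$. Let $y\in\Gamma_j$ be a nearest point of $\Gamma$. Choose $\rho$ with $2\rho R\le d(a)<4\rho R$, or $\rho=R^{-2}$ if $d(a)<2/R$. Choose $k$ with $y\in\Gamma_\alpha$ for $\alpha=(j,\rho,k)$, and *assign* $a$ to $\alpha$. Then $\|a-y\|_{[\rho]}\le4S$.

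**Lemma 4.** If $a$ is assigned to $\alpha$ and $\rho>R^{-2}$, the $[\rho]$-ball of radius $S/5$ about $a$ does not meet $\Gamma$.

*Proof.* Let $\nu$ be the outer normal at $y$, and let $\|h\|_{[\rho]}\le S/5$. Then $|h|\le R/5$ and $|\langle h,\nu\rangle|\le(1+\pi)\rho R/5<\rho R$. The other contours are more than $10R$ from $a$, so we need only consider $\Gamma_j$.

If $a\notin E_j$, then $a+h$ lies strictly outside the supporting half-plane at $y$. If $a\in E_j$, then $a+h$ lies at a depth $t\in[\rho R,5R]$ below the tangent line at $y$, with tangential offset at most $R$. Since $t\ge1/R$ and $R^3=o(N)$, we have $R^2+t^2<2tN/\Lambda$. So $a+h$ is interior to the disc of (O1). ∎

For each $\alpha$, let $r$ be the largest power of two with $r\lambda\le S/40$, and put $r=1$ if there is none. In all cases $r\lambda>S/80$. Tile $\mathbb Z^2$ by the sets

$$a_0+\{iv_1^\alpha+i'v_2^\alpha:0\le i,i'<r\},\qquad a_0\in r\mathbb Z^2 .$$

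Keep as cells the tiles that contain a pixel assigned to $\alpha$. Each has $[\rho]$-diameter at most $S/20$.

If $r\ge2$, then $\lambda\le S/80$. In that case $\alpha$ is active, and $\rho>R^{-2}$ because $\lambda\ge1$. These tiles lie within $5R$ of $\Gamma$, and hence inside $\mathcal G$. By Lemmas 3 and 4, $\chi_\alpha=1$ and $\mathbf x$ is constant on each of them.

Since the basis is reduced, a $[\rho]$-ball of radius $O(S)$ contains

$$\lesssim\Big(1+\frac S{r\lambda_1}\Big)\Big(1+\frac S{r\lambda}\Big)\lesssim\frac\lambda{\lambda_1}\le\lambda^2$$

points of $r\mathbb Z^2$. By (10), the index $\alpha$ thus contributes $O(\lambda^2\rho N/R)$ cells. Lemma 2 shows that the whole family $\mathcal Q$ satisfies

$$|\mathcal Q|\lesssim(N/R)\log^2N. \tag{11}$$

#### 3) Interpolating the signs

For a primitive lattice vector $v$, define $\xi_v:\mathbb Z^2\to[-1,1]$ as follows.

* If $a$ or $a+v$ lies outside $\mathcal G$, call $a$ a *border knot* and put $\xi_v(a)=0$.
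* If both lie in $\mathcal G$ and $x_{a+v}\ne x_a$, call $a$ a *jump knot* and put $\xi_v(a)=\operatorname{sign}(x_{a+v}-x_a)$.
* On each lattice line parallel to $v$, interpolate linearly between consecutive knots.

Write $\nabla_vF(a)=F(a)-F(a-v)$.

**Lemma 5.** Let $\alpha$ be active and $v\in\{v_1^\alpha,v_2^\alpha\}$. Let $B$ be the $[\Theta]$-ball of radius $2C_0H$ about $y_\alpha$. Then

$$\sum_{a\in B\cap\mathbb Z^2}|\nabla_v\xi_v(a)|^2\lesssim\lambda'^2\log N .$$

For a coordinate vector $v$, the sum over all of $\mathcal G$ is $O(\log N)$.

*Proof.* A gap of $t$ steps between consecutive knots contributes at most $4/t$. It contributes nothing unless one end is a jump knot. By convexity a line has at most $2K$ jump knots, so only $O(1)$ gaps per line matter.

Distinct lattice lines have distinct integer values of $\det(v,a)$. So the number of lines that meet $B$ is $J\lesssim H\lambda'$. The gaps with $t\ge H/(4\Lambda\lambda')$ therefore contribute $O(J\lambda'/H)=O(\lambda'^2)$.

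Consider a shorter gap that meets $B$, running from $a$ to $a+tv$. By (8), the segment $[a,a+(t+1)v]$ has length at most $N/(2\Lambda)$. It lies in the concentric ball $B'$ of radius $(2C_0+1)H$. The contours stay $N/\Lambda$ away from the border, so both ends of the gap are jump knots.

Thus the first and last steps of the segment enter or leave ovals $E_i$ and $E_{i'}$, at points $y\in\Gamma_i$ and $y'\in\Gamma_{i'}$. Write $y'-y=\gamma v$. Then $|\gamma|\le2t$, and so

$$1/t\le\min\{1,2/|\gamma|\}. \tag{12}$$

*Case $i=i'$.* Here $[y,y']$ is the chord that the line cuts from $E_i$. The lattice lines have spacing $1/|v|$. By (O1), (12) and (8), these gaps contribute

$$\lesssim1+\sum_{l=1}^J\frac{|v|^{3/2}}{\sqrt{Nl}}\lesssim1+\Big(\frac{\lambda'}{\sqrt\Theta}\Big)^{3/2}\Big(\frac{H\lambda'}N\Big)^{1/2}\lesssim\lambda'^2 .$$

*Case $i\ne i'$.* Fix the pieces $P\ni y$ and $P'\ni y'$. We claim that for one of them, every chord $e$ with endpoints in $B'$ satisfies

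$$|v|\,|\det(v,e)|\lesssim\lambda'^2|e|. \tag{13}$$

If $(2C_0+1)\Theta\ge1/\Lambda$, this follows from $|v|^2\le\lambda'^2/\Theta$.

Otherwise $B'$ lies in a disc of radius $N/\Lambda$, and this disc meets $\Gamma_j$ by Lemma 3. By condition 3 of Definition 2, one of $i,i'$ equals $j$. The points of $\Gamma_j\cap B'$ are within $O(\Theta N)$ of $y(\varphi_k)$. By (O2), their chords make an angle $O(\Theta)$ with $\tau_k$. Hence $\|e\|_{[\Theta]}\lesssim\sqrt\Theta|e|$, and (13) follows from (8).

By symmetry, assume that (13) holds for $P$. On each line keep the shortest gap associated with $(P,P')$, which loses only a constant factor. For two different lines, with points $y_1,y_2\in P$, the determinant $\det(v,y_1-y_2)$ is a nonzero integer. So (7) and (13) give

$$|\gamma_1-\gamma_2|\gtrsim|y_1-y_2|/|v|\gtrsim\lambda'^{-2}.$$

The numbers $\gamma$ are thus separated by $c\lambda'^{-2}$, and they have modulus at most $N$. Summing (12) gives $O(\lambda'^2\log N)$. There are $O(1)$ pairs of pieces, so the first statement follows.

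The last statement is the same argument with $\Theta=\lambda'=1$, for which $B\supseteq\mathcal G$. ∎

#### 4) The subgradient

We now switch off the interpolated signs on the cells. If $r=1$ for $\alpha$, put $\zeta_\alpha=0$. Otherwise let $U_\alpha$ be the union of the cells of $\alpha$, and put

$$\zeta_\alpha(y)=\big(1-20\operatorname{dist}_{[\rho]}(y,U_\alpha)/S\big)_+ .$$

This function is positive only within $[\rho]$-distance $S/10$ of an assigned pixel. A jump knot for $v_1^\alpha$ or $v_2^\alpha$ is within $[\rho]$-distance $\lambda\le S/80$ of $\Gamma$. So $\zeta_\alpha$ vanishes at those knots, by Lemma 4.

For active $\alpha$ and $v\in\{v_1^\alpha,v_2^\alpha\}$, define

$$F_{\alpha,v}=\chi_\alpha\,\xi_v\,(1-\zeta_\alpha),\qquad\mathbf p_\alpha=-\sum_v\nabla_vF_{\alpha,v}.$$

For the TV term of (6), define $\mathbf p_0$ in the same way. Use the two coordinate vectors, the window $1$, and $\zeta_0=\min\{1,(d/R-1)_+\}$. Let $\mathbf p=\mathbf p_0+\sum_\alpha\mathbf p_\alpha$.

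In each term of (6), the function $F$ has these properties:

* Its modulus is at most the weight, and it vanishes at border knots.
* It equals the weight times the sign of the jump at every jump knot.
* It vanishes on the edges of that term's cells, where the weight is one and $\mathbf x$ does not jump.

The cells belonging to one term are disjoint. Summation by parts therefore gives (9).

It remains to bound $\|\mathbf p\|_2$. The gradient of $\zeta_0$ is at most $1/R$ and is supported on $O(NR)$ pixels. Together with Lemma 5, this gives $\|\mathbf p_0\|_2^2\lesssim\log N+N/R$.

For the other terms, the product rule gives $|\mathbf p_\alpha|\le\mathbf q_\alpha+\mathbf q_\alpha'$ pointwise, where

$$\mathbf q_\alpha=\sum_v\big(|\nabla_v\chi_\alpha|+\mathbf 1_B|\nabla_v\xi_v|\big),\qquad\mathbf q'_\alpha=\sum_v|\nabla_v\zeta_\alpha| .$$

We have $|\nabla_v\chi_\alpha|\le\lambda'/H$, with support on $O(H^2)$ lattice points. Likewise $|\nabla_v\zeta_\alpha|\le20\lambda/S$, with support on $O(S^2\rho N/R)$ lattice points. Using Lemma 5, we get

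$$\|\mathbf q_\alpha\|_2^2\lesssim\lambda^2(\Theta/\rho)\log N,\qquad\|\mathbf q_\alpha'\|_2^2\lesssim\lambda^2\rho N/R .$$

Fix $j$ and $\rho$. The support of $\mathbf q_\alpha$ is within $O(\Theta N)$ of $y_\alpha$. The support of $\mathbf q'_\alpha$ is within $O(\rho N)$ of $y(\varphi_k)$. By (O2), as $k$ varies, a pixel lies in $O(\Theta/\rho)$ supports of the first kind and $O(1)$ of the second kind. The Cauchy–Schwarz inequality and Lemma 2 give

$$\Big\|\sum_k\mathbf p_\alpha\Big\|_2^2\lesssim\frac{\Theta^2}{\rho^3}\log^2N+\frac NR\log N .$$

Here $\Theta^2/\rho^3\le\theta^2\rho^{-3}+\rho^{-1}$. The square roots of these two terms grow geometrically as $\rho$ decreases. At $\rho=R^{-2}$ their sum is at most $bR^6/N+R^2\le2N/R$.

The triangle inequality over $j$ and the $O(\log N)$ values of $\rho$ now yields

$$\|\mathbf p\|_2^2\lesssim(N/R)\log^3N .$$

Lemma 1 and (11) give $\delta(\mathcal D(f,\mathbf x))\lesssim(N/R)\log^6N$. Since $N/R\asymp M$, this proves Proposition 1. ∎

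### B. Proof of Proposition 2

Fix $\mathbf w$ and write $f=f_{\mathbf w}$. Let $\mu(\mathbf x)$ be the smallest Euclidean norm of a subgradient of $f$ at $\mathbf x$.

**Lemma 6.** Let $\varepsilon\in\{-1,1\}$, and let $q>8\pi\,\delta(\mathcal D(f,\mathbf x))$ be an integer. Then fewer than $q$ pixels $a$ satisfy

$$f'(\mathbf x;\varepsilon\mathbf e_a)\le\mu(\mathbf x)/\sqrt q .$$

*Proof.* Suppose that a set $\mathcal A$ of $q$ pixels satisfies the inequality. Let $\mathbf p$ be the subgradient of least norm. Put $\mathbf u=-\mathbf p/\|\mathbf p\|_2$, or $\mathbf u=\mathbf 0$ if $\mathbf p=\mathbf 0$. Then $f'(\mathbf x;\mathbf u)=-\mu(\mathbf x)$. Since $f'(\mathbf x;\cdot)$ is sublinear,

$$\mathbf h=\sqrt q\,\mathbf u+\varepsilon\sum_{a\in\mathcal A:\ \varepsilon g_a>0}\mathbf e_a$$

is a descent direction for every $\mathbf g$. It satisfies $\|\mathbf h\|_2\le2\sqrt q$ and $\mathbb E\langle\mathbf g,\mathbf h\rangle=q/\sqrt{2\pi}$. Hence $\delta(\mathcal D(f,\mathbf x))\ge q/(8\pi)$, a contradiction. ∎

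Let $\bar\delta$ be the maximum in Proposition 2, and set $q=\lfloor8\pi\bar\delta\rfloor+1$. In this appendix, $R$ is any real number with $4\le R\le(N^2/b)^{1/7}$.

#### 1) A family of contours

Let $I$ be the interval of length $2N/\Lambda$ centered at the abscissa of the top point of $E_1^0$. Over $I$, the upper boundary of $E_1^0$ is the graph of a function $\gamma_0$ with $|\gamma_0'|\le1$ and $-\gamma_0''\asymp1/N$. By (O1), the lower boundary is at distance $\gtrsim N$ below it.

Put

$$\beta=\lfloor\min\{b/8,c_2N\}\rfloor,\qquad L=C_1\sqrt{\beta N},$$

where $C_1$ is large and then $c_2$ is small. Thus $\beta$ is a positive integer and $\beta\asymp b$. Place consecutive disjoint blocks $(o_k-L,o_k+L)$ in $I$, at least three of them, covering at least half of $I$. For $u$ in block $k$, write $\bar u=(u-o_k)/L$.

Fix a $C^2$ function $\phi:\mathbb R\to[0,1]$ that is positive exactly on $(-1,1)$ and equals one on $[-\frac12,\frac12]$. For parameters $(s_k,t_k)\in[-4,4]^2$, replace $\gamma_0$ on block $k$ by

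$$\gamma(u)=\gamma_0(u)+\beta(s_k+t_k\bar u)\phi(\bar u).$$

The change in height is at most $8\beta\le b$. The changes in the first two derivatives are $O(\sqrt{c_2}/C_1)$ and $O(1/(C_1^2N))$. So the new region $E$ forms a $\Lambda$-regular family with $E_2^0,\dots,E_K^0$, and its indicator image $\mathbf x$ lies in $\mathcal X$.

Choose $\iota\in\{0,1,2\}$ uniformly. Call block $k$ *inner* if $k\equiv\iota\pmod3$, and *outer* otherwise. Draw the parameters independently and uniformly, from $[0,1]^2$ for inner blocks and from $[-4,4]^2$ for outer blocks.

Let $\mathbf x'\in\mathcal X$ be obtained by adding $1/(\beta R)$ to $s_k$ in every inner block. Then $\mathbf x'\ge\mathbf x$. The set

$$T=\{a:x_a=0,\ x_a'=1\}$$

has at most one pixel in each column. It depends only on $\iota$ and the inner parameters.

#### 2) Isolated pixels

Call $a\in T$ *isolated* if every other pixel of $T$ is more than $c_0R$ columns away. Here $c_0\le1/4$ is a small constant. Let $Z$ be the number of isolated pixels. We show that, for each value of $\iota$,

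$$\mathbb P(Z\ge c_1N/R\mid\iota)\ge c_1 \tag{14}$$

with a constant $c_1>0$.

There are $\gtrsim N$ columns $i$ in inner blocks with $|\bar i|\le1/4$. Take one of them and condition on the $t_k$ of its block. Since $\beta$ is an integer, $\gamma(i)$ is uniform modulo one. So column $i$ meets $T$ with probability $1/R$.

Suppose that column $i+l$ also meets $T$, where $1\le|l|\le c_0R$. Since $c_0R\le L/4$, the function $\phi$ equals one between the two columns. Thus $\gamma(i+l)-\gamma(i)$ is within $1/R$ of an integer. By Taylor's formula and $R^3=o(N)$, the number $l\gamma'(i)$ is within $2/R$ of an integer. Hence $\gamma'(i)$ belongs to

$$\mathcal B=\{\sigma\in[-2,2]:\operatorname{dist}(l\sigma,\mathbb Z)\le2/R\text{ for some integer }1\le l\le c_0R\}.$$

This set has measure at most $16c_0$.

The slope $\gamma'(i)=\gamma_0'(i)+\beta t_k/L$ does not depend on $s_k$. It is uniform on an interval of length $\beta/L$. Since $-\gamma_0''\asymp1/N$, the sum of the densities of these slopes over all $i$ is

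$$\lesssim(L/\beta)(1+N\beta/L)\lesssim N .$$

Therefore $\sum_i\mathbb P(\gamma'(i)\in\mathcal B)\lesssim c_0N$, with an implied constant independent of $c_0$. Fix $c_0$ small enough that $\mathbb E[Z\mid\iota]\gtrsim N/R$. We always have $Z\le1+N/(c_0R)$, so (14) follows.

From now on, for each $\iota$, condition the inner parameters on the event $Z\ge c_1N/R$. Their joint density grows by a factor of at most $1/c_1$. The index $\iota$ remains uniform. Given $\iota$, the outer parameters remain independent and uniform.

#### 3) Small statistical dimension forces large weights

For $a\in T$, direct differentiation of (4) gives

$$f'(\mathbf x;\mathbf e_a)+f'(\mathbf x';-\mathbf e_a)=2\sum_{a'\in T\setminus\{a\}}w_{aa'}. \tag{15}$$

The terms with $a'\notin T$ cancel, and so does the term with $w_0$.

Assume that

$$q\le c_1N/(4R). \tag{16}$$

Apply Lemma 6 at $\mathbf x$ and at $\mathbf x'$. For at least $c_1N/(2R)$ isolated pixels, the first term of (15) exceeds $\mu(\mathbf x)/\sqrt q$ and the second is positive. Thus, almost surely,

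$$W:=\sum_{a\text{ isolated}}\ \sum_{a'\in T\setminus\{a\}}w_{aa'}>\frac{c_1N}{4R\sqrt q}\,\mu(\mathbf x)\ge0. \tag{17}$$

#### 4) Large weights force large subgradients

Let $\bar{\mathbf x}=\mathbb E\mathbf x$, and put

$$\pi_{aa'}=\min\{\mathbb P(x_a>x_{a'}),\ \mathbb P(x_a<x_{a'})\}.$$

The images are binary, so $\mathbb Ef(\mathbf x)-f(\bar{\mathbf x})=2\sum_{\{a,a'\}}w_{aa'}\pi_{aa'}$. Convexity gives $f(\mathbf x)-f(\bar{\mathbf x})\le\mu(\mathbf x)\|\mathbf x-\bar{\mathbf x}\|_2$. Only $O(bN)$ pixels are random. Hence

$$\sum_{\{a,a'\}}w_{aa'}\pi_{aa'}\lesssim\sqrt{bN}\;\mathbb E\mu(\mathbf x). \tag{18}$$

The next lemma connects (17) with (18).

**Lemma 7.** Let $R=(N^2/b)^{1/7}$. If the columns of $a$ and $a'$ are more than $c_0R$ apart, then

$$\mathbb P(a,a'\in T)\lesssim\frac N{bR^4}\,\pi_{aa'} .$$

*Proof.* Assume that the left side is positive, and put $\varrho=1/(\beta R)$. Let $a=(i,j)$ lie over block $k$, and define

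$$\omega_a=\frac{j-\gamma_0(i)}{\beta\phi(\bar i)},\qquad X_a=s_k+t_k\bar i .$$

Then $x_a=1$ exactly when $X_a\ge\omega_a$. Also, $a\in T$ exactly when the block is inner and $\omega_a-\varrho\le X_a<\omega_a$. This forces $-1<\omega_a<5/2$. Use the same notation for $a'=(i',j')$.

*Different blocks.* The left side is $O(\varrho^2)$. With probability at least $1/3$, both blocks are outer. In that case $X_a$ and $X_{a'}$ are independent. Each exceeds $5/2$ with probability $\gtrsim1$, and each falls below $-1$ with probability $\gtrsim1$. So $\pi_{aa'}\gtrsim1$. Since $\varrho^2\lesssim N/(bR^4)$, the claim follows.

*The same block.* Let $\Delta=|\bar i-\bar i'|$, so that $c_0R/L\le\Delta\le2$. The map $(s_k,t_k)\mapsto(X_a,X_{a'})$ has determinant $\pm\Delta$. Hence the left side is $O(\varrho^2/\Delta)$.

Since the left side is positive, the lines $X_a=\omega_a$ and $X_{a'}=\omega_{a'}$ cross within distance $O(\varrho/\Delta)$ of the square $[0,1]^2$. Moreover,

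$$\varrho/\Delta\lesssim\sqrt{N/b}\,/R^2=N^{-1/14}b^{-3/14}=o(1). \tag{19}$$

So the unit disc about the crossing point lies in $[-4,4]^2$.

The events $x_a>x_{a'}$ and $x_a<x_{a'}$ correspond to two opposite wedges between these lines. Each has opening angle at least $\Delta/2$. The block is outer with probability $2/3$, so $\pi_{aa'}\gtrsim\Delta$. The ratio $\mathbb P(a,a'\in T)/\pi_{aa'}$ is therefore $O((\varrho/\Delta)^2)$, and (19) finishes the proof. ∎

#### 5) Conclusion

Take $R=(N^2/b)^{1/7}$, so that $N/R=bR^6/N=M$. If (16) fails, then $q\gtrsim M$. If it holds, then (17), Lemma 7 and (18) give

$$\frac{c_1N}{4R\sqrt q}\,\mathbb E\mu(\mathbf x)<\mathbb EW\lesssim\frac N{bR^4}\sqrt{bN}\;\mathbb E\mu(\mathbf x).$$

The expectation $\mathbb E\mu(\mathbf x)$ is finite, since only finitely many images occur. The strict inequality shows that it is positive. Dividing by it gives $q\gtrsim bR^6/N=M$. In both cases $\bar\delta\gtrsim M$ for large $N$.

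Now suppose that $w_{aa'}=0$ for $|a-a'|>\ell$. If $\ell/c_0>(N^2/b)^{1/7}$, then $N/\ell\lesssim M$ and we are done. Otherwise take $R=\ell/c_0$. Then $W=0$ by the definition of an isolated pixel, which contradicts (17). So (16) fails, and $\bar\delta\gtrsim N/\ell$. ∎

### C. Proof of Theorem 1

For part (a), we first count the descent cones. The set $E_j\cap\mathcal G$ is determined by its convex hull, which is a lattice polygon of perimeter at most $4N$. The edges of a convex polygon have distinct directions. Any $t$ nonzero lattice vectors with distinct directions have total length $\gtrsim t^{3/2}$. So the polygon has $O(N^{2/3})$ vertices, and there are $\exp(O(N^{2/3}\log N))$ possibilities for the sets $E_j\cap\mathcal G$.

Given these sets, the descent cone depends only on the signs of the $3^K$ numbers $\sum_{j=1}^K\varepsilon_ju_j$ with $\varepsilon_j\in\{-1,0,1\}$. Hence $\mathcal X$ produces at most $\exp(O(N^{2/3}\log N))$ cones.

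By Proposition 1, each of these cones has $\delta\le m/64$ when $C$ is large. Apply (F1) with $t=\sqrt m/4$ and take a union bound. Since $m\ge CN^{5/7}$, with probability at least $1-e^{-m/64}$ we have

$$\|\mathbf A\mathbf h\|_2\ge\tfrac12\sqrt m\,\|\mathbf h\|_2$$

on all of the cones at once. The error $\mathbf h=\widehat{\mathbf x}-\mathbf x$ lies in $\mathcal D(f_{\mathbf w^*},\mathbf x)$ and satisfies $\|\mathbf A\mathbf h\|_2\le2\eta$. This proves (a).

For part (b), take the image supplied by Proposition 2. It is the unique solution of $\mathsf P_0^{\mathbf w}$ only if $\mathrm{null}(\mathbf A)$ meets its descent cone trivially. Fact (F2) gives the claim after decreasing $c$. ∎
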